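# Splitting proximal point algorithms with constant steps in complete geodesic spaces with negative curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study products of resolvents of convex functions on a complete CAT(−1) space. If the step lengths of one orbit are not square summable, then the product collapses the space to an interval: distances between orbits converge, uniformly on bounded sets, to distances on the real line. Consequently, for functions without a common minimizer, every bounded orbit of the cyclic proximal point algorithm with constant steps converges strongly to a periodic orbit, which closes after one or two rounds. On a separable space, for independent and identically distributed functions which are bounded below and have no common minimizer, orbits bounded in probability merge and converge in law to a unique stationary distribution. On manifolds, the cyclic convergence and the merging are exponentially fast unless the limit lies on a geodesic. No compactness, Lipschitz continuity or strong convexity is assumed.

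*Keywords:* CAT(−1) space; splitting proximal point algorithm; resolvent; strong convergence; stationary distribution.
*2020 MSC:* 52A41, 47H09, 53C23, 60J05.

## 1. Introduction

The proximal point algorithm minimizes a convex function by iterating its resolvent. For a proper lower semicontinuous convex function $f$ on a geodesic space $X$, the resolvent has the form

$$Rx=\operatorname*{argmin}_{y\in X}\{f(y)+\varphi(d(y,x))\}.$$

Bačák [2] proved Δ-convergence of the algorithm in complete CAT(0) spaces for $\varphi(t)=t^2$. Kajimura and Kimura [12] introduced the perturbation $\varphi(t)=\tanh t\sinh t$ for negative curvature and obtained the following counterpart.

**Theorem 1.1** (Kajimura and Kimura [13]). *Suppose that a proper lower semicontinuous convex function $f$ on a complete* CAT(−1) *space has a minimizer. Let $R_n$ be the resolvent of $\lambda_nf$ for $\varphi(t)=\tanh t\sinh t$, where $\lambda_n>0$ and $\sum_n\lambda_n=\infty$. Then $\{R_n\cdots R_1x\}$ is Δ-convergent to a minimizer of $f$ for every $x$.*

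This conclusion is the same as in a Hilbert space, so one may ask what negative curvature adds. We show that it adds a great deal when resolvents of different functions are composed.

Such compositions form the splitting proximal point algorithm, which applies the resolvents of $f_1,\dots,f_m$ in cyclic or random order. For square summable step sizes with divergent sum, and under Lipschitz-type conditions, convergence to a minimizer of $f_1+\dots+f_m$ was proved by Bačák [3] in locally compact complete CAT(0) spaces. Pischke [16] recently obtained Δ-convergence without local compactness.

With constant step sizes and no common minimizer, the iterates keep moving, and the expected limit is a cycle or a stationary distribution. In Hilbert spaces, bounded cyclic orbits converge weakly to a cycle [8], but strong convergence may fail [11]. In CAT(0) spaces there is a positive result for two functions and a negative one for three.

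**Theorem 1.2** (Ariza-Ruiz, López-Acedo and Nicolae [1]; see also Banert [5]). *Let $R_1,R_2$ be resolvents for $\varphi(t)=t^2$ on a complete* CAT(0) *space. If $T=R_2R_1$ has a fixed point, then every orbit of $T$ is Δ-convergent to a fixed point.*

**Theorem 1.3** (Lytchak and Petrunin [14]). *There are three compact convex subsets of a complete* CAT(0) *space such that the product $T$ of their metric projections satisfies $d(T^nx,T^{n+1}x)\not\to0$ for some $x$.*

Linear rates in geodesic spaces have been obtained under metric subregularity assumptions [6]. For random order in Euclidean spaces, Hermer, Luke and Sturm [10] proved convergence in law whenever a stationary distribution exists; the limit may depend on the initial point.

We prove the following results for a complete CAT(−1) space $X$. They hold for both perturbations above.

- **Arbitrary products** (Theorem 4.1). Let $S_n=R_n\cdots R_1$, where the $R_n$ are resolvents of arbitrary proper lower semicontinuous convex functions. If $\sum_nd(S_{n-1}p,S_np)^2=\infty$ for some $p$, then there is $h\colon X\to\mathbb R$ such that $d(S_nx,S_ny)\to|h(x)-h(y)|$ uniformly on bounded sets. The condition on the step lengths is sharp.
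- **Cyclic order** (Theorem 5.1). If $f_1,\dots,f_m$ have no common minimizer and $T=R_m\cdots R_1$ has a bounded orbit, then $\{T^{2n}\}$ converges strongly, uniformly on bounded sets. The exponent $2$ cannot be removed.
- **Random order** (Theorem 5.3). Let $X$ be separable, and let the functions be independent, identically distributed, bounded below and without a common minimizer. If an orbit is bounded in probability, then all orbits merge almost surely and converge in law to a unique stationary distribution.
- **Boundedness** (Theorem 5.6). For finitely many functions which attain their minima, these boundedness assumptions are decided by the sets of minimizers alone.
- **Rates** (Theorems 6.2 and 6.3). If $X$ is a manifold, then the cyclic convergence and the merging above are exponentially fast, unless the cycle or the stationary distribution lies on a geodesic.

The first three results are false in Hilbert spaces; see Remark 5.4. It is classical that, in negative curvature, a metric projection contracts strictly away from its range. Ohta [15] proved contraction estimates, up to additive errors, for the resolvent of one function on a Gromov hyperbolic space. Our starting point is an estimate which shows when a resolvent nearly preserves a distance.

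Section 2 collects the preliminaries, and Section 3 contains this estimate. Section 4 treats arbitrary products, Section 5 the splitting algorithms, and Section 6 the rates.

## 2. Preliminaries

Throughout, $X$ is a complete CAT(−1) space and $\mathbb H^k$ is the $k$-dimensional hyperbolic space. We write $[x,y]$ for the geodesic segment joining $x$ and $y$, and $\mathcal F(T)$ for the fixed point set of $T$. Strong convergence means convergence in the metric.

**Lemma 2.1** ([7, Chapter II.1]). *If $z\in[u,v]$, $D=d(u,v)$ and $r=d(u,z)$, then for all $x\in X$,*
$$\cosh d(z,x)\sinh D\le\cosh d(u,x)\sinh(D-r)+\cosh d(v,x)\sinh r .$$
*Equality holds in $\mathbb H^2$.*

**Lemma 2.2** ([7, Proposition II.1.11]). *For every quadrilateral in $X$, there is a quadrilateral in $\mathbb H^2$ with the same four side lengths whose diagonals are at least as long.*

The asymptotic center of a bounded sequence $\{x_n\}$ is the unique minimizer of $\limsup_nd(\cdot,x_n)$. The sequence is Δ-convergent to $u$ if $u$ is the asymptotic center of each subsequence. The following facts hold in all complete CAT(0) spaces; see [4].

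**Lemma 2.3.**

(i) *If $T$ is nonexpansive, then $\mathcal F(T)$ is closed and convex. It contains the asymptotic center of every bounded sequence with $d(x_n,Tx_n)\to0$.*

(ii) *A bounded sequence $\{x_n\}$ is Δ-convergent if $\{d(x_n,z)\}$ converges for every Δ-limit $z$ of a subsequence.*

(iii) *A lower semicontinuous convex function attains its minimum on every closed ball.*

(iv) *Ptolemy's inequality $d(x,y)d(u,v)\le d(x,u)d(y,v)+d(x,v)d(y,u)$ holds.*

For a closed convex set $Z$, let $\partial Z$ be the set of endpoints at infinity of geodesic rays in $Z$. Put $(x|y)_o=\frac12(d(x,o)+d(y,o)-d(x,y))$. We use the following facts, which do not require local compactness [9, Chapters 3 and 4].

- The difference $d(o,[x,y])-(x|y)_o$ is bounded by an absolute constant.
- If $(y_k|y_l)_o\to\infty$, then $\{y_k\}$ converges to some $\xi\in\partial X$, and the segments $[z,y_k]$ converge pointwise to the ray from $z$ to $\xi$.
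- If a Busemann function of $\xi$ tends to $-\infty$ along $\{y_k\}$, then $y_k\to\xi$.
- Two distinct points of $\partial X$ are joined by a unique geodesic line.

We fix a $C^1$ function $\varphi\colon[0,\infty[\to[0,\infty[$ with $\varphi(0)=0$ whose derivative $\psi$ is positive on $]0,\infty[$ and satisfies

$$\frac{\psi(t)}{\sinh t}\ \text{is nonincreasing},\qquad\frac{\psi(t)}{\tanh t}\ \text{is nondecreasing}.\tag{1}$$

Then $\psi(0)=0$ and $\psi$ is strictly increasing. The functions $t^2$, $\cosh t-1$ and $\log\cosh t$ satisfy (1). So does $\tanh t\sinh t$, for which the two quotients are $1+\cosh^{-2}t$ and $\cosh t+1/\cosh t$.

All functions $f,f_n\colon X\to\,]-\infty,\infty]$ below are proper, lower semicontinuous and convex. A mapping $R\colon X\to X$ is a *resolvent* of $f$ if $Rx$ minimizes $f+\varphi(d(\cdot,x))$ for each $x$. Step sizes are absorbed into $f$. A resolvent exists for every $f$ when $\varphi(t)=t^2$ [4] or $\varphi(t)=\tanh t\sinh t$ [12]. By Lemma 2.3 (iii), it exists for every $\varphi$ when $f$ is bounded below.

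## 3. Contraction properties of the resolvents

We begin with the first order condition. For $\varphi(t)=\tanh t\sinh t$, inequality (4) is [13, Corollary 3.2].

**Lemma 3.1.** *Let $R$ be a resolvent of $f$, $x\in X$, $x'=Rx$ and $s=d(x,x')$. Let $z\in X$ with $D=d(x',z)>0$. Take $\bar x,\bar x',\bar z\in\mathbb H^2$ with $d(\bar x,\bar x')=s$, $d(\bar x',\bar z)=D$ and $d(\bar x,\bar z)\ge d(x,z)$. Let $\alpha$ be the angle at $\bar x'$, chosen arbitrarily if $s=0$. Then*

$$f(x')-f(z)\le-\psi(s)D\cos\alpha.\tag{2}$$

*Consequently, $\mathcal F(R)=\operatorname{argmin}f$ and*

$$f(Rx)\le f(z)+\psi(s)\,d(Rx,z)\qquad(z\in X),\tag{3}$$

$$\cosh s\,\cosh d(Rx,z)\le\cosh d(x,z)\qquad(z\in\operatorname{argmin}f).\tag{4}$$

*Proof.* We may assume $f(z)<\infty$. Let $z_r\in[x',z]$ and $\bar z_r\in[\bar x',\bar z]$ be at distance $r$ from $x'$ and $\bar x'$. Lemma 2.1 gives $d(z_r,x)\le d(\bar z_r,\bar x)$. By convexity and the minimality of $x'$,

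$$\frac rD\big(f(x')-f(z)\big)\le f(x')-f(z_r)\le\varphi(d(\bar z_r,\bar x))-\varphi(s)=-r\psi(s)\cos\alpha+o(r).$$

This proves (2). Now use a comparison triangle. Then (3) is immediate, and it shows that fixed points are minimizers; the converse is clear. If $z\ne x'$ is a minimizer and $s>0$, then $\cos\alpha\le0$, and (4) follows from the law of cosines. The other cases of (4) are trivial. □

The next theorem is the basic estimate of this paper.

**Theorem 3.2.** *Let $R$ be a resolvent of $f$ and $x,y\in X$. Put*

$$s=d(x,Rx),\quad t=d(y,Ry),\quad D=d(Rx,Ry),\quad L=\cosh d(x,y)-\cosh D,$$

*and suppose that $s\ge t$. Then*

$$L\ge\frac13\Big(1-\frac{\cosh t}{\cosh s}\Big)^2.\tag{5}$$

*In particular, $R$ is nonexpansive. Moreover, there are $\alpha,\beta\in[0,\pi]$ such that*

$$\psi(t)D\cos\beta\le f(Rx)-f(Ry)\le-\psi(s)D\cos\alpha\tag{6}$$

*and*

$$\frac{L}{1-\tanh s}\ge\cosh(s-t)-1+\sinh s\sinh t\,\big[1+\cos(\alpha+\beta)+(\cosh D-1)\sin\alpha\sin\beta\big].\tag{7}$$

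*Proof.* Put $C=\cosh s$, $E=\cosh t$ and $\eta=1-E/C$. Since $\eta\le\log(C/E)\le s-t$, we have

$$\cosh(s-t)-1\ge\eta^2/2.\tag{8}$$

If $D=0$, then $d(x,y)\ge s-t$, and all assertions hold with $\alpha=0$ and $\beta=\pi$.

Let $D>0$. Apply Lemma 2.2 to the quadrilateral $x,Rx,Ry,y$, and let $\alpha$ and $\beta$ be the angles at the vertices corresponding to $Rx$ and $Ry$. Then (6) follows from (2). Put

$$P=-\sinh s\cos\alpha,\quad H=\sinh s\sin\alpha,\quad Q=\sinh t\cos\beta,\quad H'=\sinh t\sin\beta.$$

In suitable hyperboloid coordinates, the vertex corresponding to $y$ is $(E,Q,\pm H')$, and the one corresponding to $x$ is $(C\cosh D+P\sinh D,\ C\sinh D+P\cosh D,\ H)$. Hence

$$\cosh d(x,y)\ge(CE-PQ)\cosh D+(PE-CQ)\sinh D-HH'.$$

Set $M=HH'$, $W=PE-CQ$ and

$$N=CE-PQ-M-1=\cosh(s-t)-1+\sinh s\sinh t\,\big(1+\cos(\alpha+\beta)\big)\ge0 .$$

The last inequality becomes

$$L\ge L_0+W\sinh D,\qquad\text{where }L_0=(N+M)\cosh D-M.\tag{9}$$

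Note that $L_0\ge N+M(\cosh D-1)$, which is the right-hand side of (7). If $W\ge0$, then (5) and (7) follow from (8) and (9).

Suppose that $W<0$. Then $t>0$, since for $t=0$ inequality (6) gives $W=P\ge0$. By (6) and (1),

$$Q\le\rho P,\qquad\text{where }\rho=\frac{\psi(s)\sinh t}{\psi(t)\sinh s}\in\Big[\frac EC,1\Big].$$

On the other hand, $W<0$ means $Q>PE/C$. Thus $P>0$ and $PE/C<Q\le P$. Put $\delta=C-E$, $\delta'=P-Q$ and $k=\delta^2-\delta'^2$, so that $0\le\delta'\le P\delta/C$. From $C^2-P^2=1+H^2$, $E^2-Q^2=1+H'^2$ and $(CE-PQ)^2-W^2=(C^2-P^2)(E^2-Q^2)$, we obtain

$$(N+M)^2=M^2+W^2+k.\tag{10}$$

We shall use twice the elementary inequality

$$a\cosh D-b\sinh D\ge\sqrt{a^2-b^2}\qquad(a\ge b\ge0).\tag{11}$$

Since $|W|=P\delta-C\delta'\le P(\delta-\delta')$, we have $W^2\le k\sinh^2s$. By (10), it follows that $(N+M)^2\ge M^2+W^2\coth^2s$. Applying (11) with $a=N+M$ and $b=|W|\coth s$, we get $|W|\sinh D\le L_0\tanh s$. Together with (9), this proves (7).

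Finally, (9), (10) and (11) with $b=|W|$ give $L\ge\sqrt{M^2+k}-M$. Put $c=1+H^2$. Then $k\ge\delta^2(1-P^2/C^2)=c\eta^2$. Also $1+H'^2=E^2-Q^2\le(E/C)^2c\le c$, so that $M\le c$. Therefore

$$L\ge\sqrt{c^2+c\eta^2}-c\ge\frac{\eta^2}{1+\sqrt2},$$

which proves (5). □

The proof applies to any two minimizers, also when $x=y$, so the resolvent is unique. We call $L$ the *loss* of the pair $x,y$ under $R$. For each $b>0$, there is a constant $K_b$ such that

$$(s-t)^2\le K_bL\qquad\text{whenever }d(x,y)\le b.\tag{12}$$

Indeed, $|s-t|\le2b$, so (12) follows from (7) if $\min\{s,t\}\le1$ and from (5) otherwise.

When the loss is small, the distance between the images can be read off from the values of $f$.

**Corollary 3.3.** *Let $R_n$ be a resolvent of $f_n$, and let $x_n,y_n\in X$ with $\sup_nd(x_n,y_n)<\infty$. Define $s_n,t_n,D_n,L_n$ as in Theorem 3.2, without assuming $s_n\ge t_n$. Suppose that $\tau_n=\min\{1,s_n\}>0$ and $L_n=o(\tau_n^2)$. Then $s_n-t_n=o(\tau_n)$, $\psi(t_n)/\psi(s_n)\to1$, and*

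$$\frac{|f_n(R_nx_n)-f_n(R_ny_n)|}{\psi(s_n)}=D_n+o(1).\tag{13}$$

*If $D_n>0$ and $L_n=o(\tau_n^2D_n^2)$, then the error in (13) is $o(D_n)$.*

*Proof.* By (12), $s_n-t_n=o(\tau_n)$. Hence $\sinh t_n/\sinh s_n\to1$, and (1) gives $\psi(t_n)/\psi(s_n)\to1$. We may therefore interchange $x_n$ and $y_n$ where necessary and assume $s_n\ge t_n$.

For large $n$, the number $(1-\tanh s_n)\sinh s_n\sinh t_n$ is at least a fixed positive multiple of $\tau_n^2$. Thus (7) yields $\alpha_n+\beta_n\to\pi$ and $D_n^2\sin\alpha_n\sin\beta_n\to0$, whence $D_n\sin\alpha_n\to0$. Under the stronger hypothesis, it yields $\sin\alpha_n\to0$. By (6), the left-hand side of (13) equals $D_n(|\cos\alpha_n|+o(1))$. Since $1-|\cos\alpha_n|\le\sin\alpha_n$, both assertions follow. □

**Corollary 3.4.** *Let $f$ be bounded below and $R$ its resolvent. If $d(R^jx,R^jy)=D>0$ for all $j\ge0$, then $Rx=x$.*

*Proof.* By (12), $s_j=d(R^{j-1}x,R^jx)$ equals $d(R^{j-1}y,R^jy)$. Suppose that $s_j>0$. By Corollary 3.3 for constant sequences, the points $R^jx,R^jy$ can be labelled $u,v$ so that $f(u)-f(v)=\psi(s_j)D$.

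Put $r=\min\{s_j,D\}$ and take $w\in[u,v]$ with $d(u,w)=r$. Convexity gives $f(w)\le f(u)-\psi(s_j)r$, and (3) gives $f(Ru)\ge f(u)-\psi(s_j)s_{j+1}$. Since $f(Ru)+\varphi(s_{j+1})\le f(w)+\varphi(r)$, we obtain

$$\varphi(s_{j+1})-\psi(s_j)s_{j+1}\le\varphi(r)-\psi(s_j)r .$$

The function $t\mapsto\varphi(t)-\psi(s_j)t$ is strictly decreasing on $[0,s_j]$, so $s_{j+1}\ge r$.

If $s_1>0$, then $s_j\ge\min\{s_1,D\}$ for all $j$. As $f(R^{j+1}x)\le f(R^jx)-\varphi(s_{j+1})$, this contradicts the lower bound of $f$. □

## 4. Infinite products of resolvents

**Theorem 4.1.** *Let $X$ be a complete* CAT(−1) *space and $R_n$ a resolvent of $f_n$ for each $n\in\mathbb N$. Put $S_0=\mathrm{id}$ and $S_n=R_n\cdots R_1$. Suppose that*

$$\sum_{n=1}^\infty d(S_{n-1}p,S_np)^2=\infty\tag{14}$$

*for some $p\in X$. Then there is a $1$-Lipschitz function $h\colon X\to\mathbb R$ such that, for every bounded set $B\subset X$,*

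$$\lim_{n\to\infty}\ \sup_{x,y\in B}\Big|\,d(S_nx,S_ny)-|h(x)-h(y)|\,\Big|=0 .$$

*Proof.* The pseudometrics $d_n(x,y)=d(S_nx,S_ny)$ decrease to a pseudometric $d_\infty$. Put

$$\sigma_n=d(S_{n-1}p,S_np),\qquad\tau_n=\min\{1,\sigma_n\},\qquad L_n(x,y)=\cosh d_{n-1}(x,y)-\cosh d_n(x,y).$$

Then $\sum_n\tau_n^2=\infty$. When $\sigma_n>0$, define

$$h_n(x)=\frac{f_n(S_nx)-f_n(S_np)}{\psi(\sigma_n)} .$$

Let $B\ni p$ be a set of diameter $b<\infty$, and let $\varepsilon>0$. There is $\eta>0$ with the following property: if $\sigma_n>0$, $x,y\in B$, and both $L_n(p,x)$ and $L_n(x,y)$ are at most $\eta\tau_n^2$, then

$$\big|\,d_n(x,y)-|h_n(x)-h_n(y)|\,\big|\le\varepsilon.\tag{15}$$

Otherwise, take counterexamples with $\eta\to0$. Apply Corollary 3.3 to the pairs $S_{n-1}p,S_{n-1}x$. It shows that $s=d(S_{n-1}x,S_nx)$ satisfies $\min\{1,s\}/\tau_n\to1$ and $\psi(s)/\psi(\sigma_n)\to1$. Applying it again to the pairs $S_{n-1}x,S_{n-1}y$ gives (15) eventually, a contradiction.

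Given $N,n_0\in\mathbb N$, choose $n_1$ with $\eta\sum_{n=n_0}^{n_1}\tau_n^2>(N+1)^2\cosh b$. If $F\subset B$ has at most $N$ points, then telescoping gives

$$\sum_{n=1}^\infty\ \sum_{x,y\in F\cup\{p\}}L_n(x,y)\le(N+1)^2\cosh b .$$

The inner sum is therefore less than $\eta\tau_n^2$ for some $n\in[n_0,n_1]$. We have proved:

$(*)$ For every $F\subset B$ with at most $N$ points, there is $n\in[n_0,n_1]$ such that (15) holds for all $x,y\in F$. The number $n_1$ does not depend on $F$.

We first construct $h$. Fix a finite set $F\ni p$, and let $\varepsilon\to0$ and $n_0\to\infty$ in $(*)$. The resulting functions $h_n$ vanish at $p$ and are uniformly bounded on $F$. A subsequential limit $h$ satisfies $d_\infty(x,y)=|h(x)-h(y)|$ on $F$. By the compactness of $\prod_{x\in X}[-d(x,p),d(x,p)]$, there is one function $h$ with this property on all of $X$. It is $1$-Lipschitz because $d_\infty\le d$.

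We next prove uniformity. Apply $(*)$ with $n_0=1$ and $N>2+b/\varepsilon$. For any $N$ points of $B$, the values of the corresponding $h_n$ lie in an interval of length $b+\varepsilon$, so two of them differ by at most $\varepsilon$. These two points satisfy $d_{n_1}\le d_n\le2\varepsilon$. Hence there is a finite set $F\subset B$ such that every point of $B$ is within $d_{n_1}$-distance $2\varepsilon$ of $F$. For all large $n\ge n_1$, we have $d_n\le d_\infty+\varepsilon$ on $F\times F$. The triangle inequality now gives $d_\infty\le d_n\le d_\infty+9\varepsilon$ on $B\times B$. □

By (12), condition (14) does not depend on $p$. It cannot be replaced by any weaker condition on the step lengths of one orbit.

**Example 4.2.** Let $t_n\ge0$ with $\sum_nt_n^2<\infty$. Let $\gamma$ be a unit speed geodesic line in $\mathbb H^3$, and let $\Pi_n$ be the plane orthogonal to $\gamma$ at $\gamma(t_1+\dots+t_n)$. The metric projection $R_n$ onto $\Pi_n$ is the resolvent of an indicator function, and the orbit of $\gamma(0)$ has step lengths $t_n$.

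In Klein coordinates centered on $\gamma$, the mapping $R_n\colon\Pi_{n-1}\to\Pi_n$ is multiplication by $1/\cosh t_n$. Since $\prod_n\cosh t_n<\infty$, the space $(\Pi_0,d_\infty)$ is isometric to an open subset of $\mathbb H^2$. Thus the conclusion of Theorem 4.1 fails.

## 5. The splitting proximal point algorithm

We first consider the cyclic order.

**Theorem 5.1.** *Let $X$ be a complete* CAT(−1) *space, and let $R_1,\dots,R_m$ be resolvents of functions $f_1,\dots,f_m$ without a common minimizer. Suppose that $T=R_m\cdots R_1$ has a bounded orbit. Then the following hold:*

(i) *$\{T^{2n}\}$ converges strongly, uniformly on bounded sets, to a retraction of $X$ onto $\mathcal F(T^2)$;*

(ii) *$\mathcal F(T^2)$ is a point, a geodesic segment, a ray or a line, and $T$ acts on it as the identity or as a reflection.*

*Proof.* Extend $R_1,\dots,R_m$ periodically. By nonexpansiveness, every orbit $\{S_np\}$ is bounded. Suppose that its step lengths tend to $0$. Each $R_i$ is applied within $m$ steps of any given time, so $d(S_np,R_iS_np)\to0$ for all $i$. By Lemma 2.3 (i), the asymptotic center of the orbit is then a common minimizer, which is excluded. Hence (14) holds. Let $h$ be given by Theorem 4.1.

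Since $|h(x)-h(y)|=\lim_nd(T^nx,T^ny)$, we have $|h(Tx)-h(Ty)|=|h(x)-h(y)|$. Thus $h\circ T=A\circ h$ for an isometry $A$ of $\mathbb R$. As $A$ has a bounded orbit, it is the identity or a reflection. Therefore $h\circ T^2=h$.

If $B$ is bounded, then so is $\bigcup_{k\ge0}T^{2k}(B)$. Applying Theorem 4.1 to this set, we obtain

$$\lim_{n\to\infty}\ \sup_{x\in B,\ k\ge0}d\big(T^{2n}x,\,T^{2n}(T^{2k}x)\big)=0 .$$

Completeness gives (i). The function $h$ is isometric on the closed convex set $\mathcal F(T^2)$, which gives (ii). □

The next example is in the spirit of [14], where a product of three projections in a CAT(0) space reverses a segment.

**Example 5.2.** Let $X$ be a tripod with legs of length $2$ and endpoints $z_1,z_2,z_3$, and put $f_i=\psi(1)d(\cdot,z_i)$. Then $R_i$ moves each point by distance $1$ toward $z_i$, stopping at $z_i$. Consider the point on the third leg at distance $a\in[0,1]$ from the center. It is sent to $1-a$ on the first leg, then to $a$ on the second, and then to $1-a$ on the third. Hence $\{T^nx\}$ need not converge.

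We turn to the random order and assume that $X$ is separable. The set $\mathcal N$ of nonexpansive self-mappings of $X$, with the topology of pointwise convergence, is separable and metrizable. The evaluation map $\mathcal N\times X\to X$ is continuous.

A *random resolvent* is a Borel random element $R$ of $\mathcal N$ which is almost surely a resolvent. Measurability means simply that $Rx$ is measurable for each $x$. A Borel probability measure $\nu$ on $X$ is *stationary* if $Ry$ has law $\nu$ whenever $y$ has law $\nu$ and is independent of $R$.

**Theorem 5.3.** *Let $X$ be a separable complete* CAT(−1) *space, $\{R_n\}$ a sequence of independent copies of a random resolvent $R$, and $S_n=R_n\cdots R_1$. Suppose that*

(a) *almost surely, $R$ is the resolvent of a function which is bounded below;*

(b) *no point $z\in X$ satisfies $Rz=z$ almost surely;*

(c) *$\{S_np\}$ is bounded in probability for some $p\in X$.*

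*Then the following hold:*

(i) *almost surely, $\operatorname{diam}S_n(B)\to0$ for every bounded set $B$;*

(ii) *there is a unique stationary distribution $\nu$, and $\{S_nx\}$ converges in law to $\nu$ for every $x\in X$.*

*Proof.* By nonexpansiveness, all orbits are bounded in probability.

We first verify (14). The function $\chi(x)=\mathbb E\min\{1,d(x,Rx)^2\}$ has a positive infimum on every ball. Otherwise, there is a bounded sequence $\{y_k\}$ with $\sum_k\chi(y_k)<\infty$. Then $d(y_k,Ry_k)\to0$ almost surely, and the asymptotic center of $\{y_k\}$ contradicts (b). By (c), $\{S_np\}$ almost surely visits some ball infinitely often, so $\sum_n\chi(S_np)=\infty$. The conditional Borel–Cantelli lemma shows that (14) holds almost surely.

We next show that the laws of $S_nx$ are tight. Let $\varepsilon\in\,]0,1[$, and take a ball $B$ with $\mathbb P(S_lx\in B)\ge1-\varepsilon$ for all $l$. By Theorem 4.1, almost surely $S_n(B)$ is a finite union of sets of diameter at most $\varepsilon$ for all large $n$. By separability, there are a fixed $n$ and a fixed finite union $U$ of closed balls of radius $2\varepsilon$ such that

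$$\mathbb P(S_n(B)\subset U)\ge1-\varepsilon .$$

The product $R_{l+n}\cdots R_{l+1}$ is independent of $S_lx$ and has the law of $S_n$. Hence $\mathbb P(S_{l+n}x\in U)\ge1-2\varepsilon$ for all $l$. Adding finitely many balls to $U$ takes care of the first $n$ laws. Since $X$ is complete, tightness follows.

Now fix $x,y\in X$. The laws of $(S_nx,S_ny)$ are tight. By the Krylov–Bogolyubov argument, a weak limit point $\pi$ of their Cesàro means is stationary for $R\times R$. Under $\pi$, the distance $d(u,v)$ has the law of $\lim_nd(S_nx,S_ny)$.

Let $\mathcal S\subset\mathcal N$ be the support of the law of $R$. Stationarity and nonexpansiveness imply that $d(Au,Av)=d(u,v)$ for almost all $A$ and $\pi$-almost all $(u,v)$. By continuity, this holds for all $A\in\mathcal S$ and $(u,v)\in\operatorname{supp}\pi$. Stationarity and continuity also show that $A\times A$ maps $\operatorname{supp}\pi$ into itself. Therefore

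$$d(A^ju,A^jv)=d(u,v)\qquad(A\in\mathcal S,\ (u,v)\in\operatorname{supp}\pi,\ j\in\mathbb N).$$

If $u\ne v$, then (a) and Corollary 3.4 give $Ru=u$ almost surely, contrary to (b). Hence $\pi$ is concentrated on the diagonal, and $d(S_nx,S_ny)\to0$ almost surely.

Letting $x,y$ range over a countable dense set, we see that the function $h$ in Theorem 4.1 is almost surely constant. This proves (i).

A marginal of $\pi$ is stationary. If $\nu$ is any stationary distribution and $g$ is bounded and Lipschitz, then

$$\Big|\mathbb Eg(S_nx)-\int g\,d\nu\Big|\le\int\mathbb E|g(S_nx)-g(S_ny)|\,d\nu(y)\to0 .$$

This proves (ii). □

**Remark 5.4.** Condition (c) is necessary for the existence of a stationary distribution, by nonexpansiveness. Condition (a) cannot be omitted either. On a tripod with infinite legs, the resolvents of suitable multiples of the three Busemann functions move each point by distance $1$ toward an end. If they are chosen uniformly, then (b) and (c) hold. However, an orbit starting at the center never merges with one starting at distance $1/2$ from it.

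Negative curvature is also essential. The projections onto two opposite faces of a Euclidean cube violate the conclusions of Theorems 4.1 and 5.3. If $C_1,C_2\subset\ell^2$ are Hundal's sets [11], then the projections onto $C_1\times\{0\}$ and $C_2\times\{1\}$ in $\ell^2\times\mathbb R$ violate Theorem 5.1 (i).

For one function, the proximal sequence is bounded if and only if a minimizer exists [13, Theorem 4.2]. We now obtain a criterion for finite families. Let $R_i$ be the resolvent of $f_i$ for $i=1,\dots,m$, and suppose that each $Z_i=\operatorname{argmin}f_i$ is nonempty. Fix $o\in X$ and $z_i\in Z_i$, and put

$$\mu(x)=\max_id(x,R_ix),\qquad a=\max_id(o,z_i).$$

**Lemma 5.5.** *Suppose that $\bigcap_iZ_i=\emptyset$. Then $\bigcap_i\partial Z_i$ has at most one point, and every sequence $\{y_k\}$ with $\mu(y_k)\to0$ converges to a point of $\bigcap_i\partial Z_i$.*

*Proof.* Each $Z_i$ is a complete CAT(−1) space, so it contains the line joining any two points of $\partial Z_i$. This proves the first assertion.

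By Lemma 2.3 (i), $d(o,y_k)\to\infty$. The function

$$G(x)=\max_i\ \inf_{z\in X}\{f_i(z)-\min f_i+d(z,x)\}$$

is convex, $1$-Lipschitz and everywhere positive. By Lemma 2.3 (iii), it has a positive minimum on each closed ball. By (3) and convexity,

$$f_i(z)-\min f_i\le\psi(\mu(y_k))\,d(z,z_i)\qquad(z\in[z_i,R_iy_k]).\tag{16}$$

For $r\ge a$ and large $k$, let $y_k(r)$ be the point of $[o,y_k]$ at distance $r$ from $o$. Comparison with $\mathbb H^2$ shows that $y_k(r)$ is within $Ke^{-r}$ of $[z_i,y_k]$, where $K$ depends only on $a$. It is thus within $Ke^{-r}+\mu(y_k)$ of $[z_i,R_iy_k]$. By (16), $\limsup_kG(y_k(r))\le Ke^{-r}$.

Given a closed ball $B$ centered at $o$, choose $r$ with $Ke^{-r}<\min_BG$. By convexity, $[y_k(r),y_l(r)]$ misses $B$ for large $k$ and $l$. Since $(y_k|y_l)_o\ge(y_k(r)|y_l(r))_o$ and $B$ is arbitrary, we get $(y_k|y_l)_o\to\infty$. Hence $\{y_k\}$ converges to some $\xi\in\partial X$, and so does $\{R_iy_k\}$. By (16) and lower semicontinuity, the ray from $z_i$ to $\xi$ lies in $Z_i$. □

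**Theorem 5.6.** *Let $X$ be a complete* CAT(−1) *space, and suppose that each of $f_1,\dots,f_m$ attains its minimum. Let $x_0\in X$ and $x_n=R_{i_n}x_{n-1}$. Here $\{i_n\}$ is either cyclic, or independent and identically distributed with each index having positive probability. In the random case, $X$ is assumed separable, and convergence in* (i) *and* (ii) *is almost sure.*

(i) *If $\bigcap_iZ_i\ne\emptyset$, then $\{x_n\}$ is Δ-convergent to a point of $\bigcap_iZ_i$.*

(ii) *If $\bigcap_iZ_i=\emptyset$ and $\bigcap_i\partial Z_i\ne\emptyset$, then $\{x_n\}$ converges to the unique point of $\bigcap_i\partial Z_i$.*

(iii) *If both intersections are empty, then the assumptions of Theorem 5.1 hold in the cyclic case, and those of Theorem 5.3 hold in the random case.*

*Proof.* If $d(x_{n-1},x_n)\to0$, then $\mu(x_n)\to0$. In the cyclic case, this was seen in the proof of Theorem 5.1. In the random case, it holds almost surely by the conditional Borel–Cantelli lemma. Further, since $\log\cosh$ is increasing and $1$-Lipschitz, (4) implies

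$$d(R_ix,z)\le d(x,z)-\log\cosh d(x,R_ix)\qquad(z\in Z_i).\tag{17}$$

Assertion (i) follows by the usual argument. For $z\in\bigcap_iZ_i$, inequality (17) shows that $\{d(x_n,z)\}$ converges and that the step lengths tend to $0$. Hence Lemma 2.3 (i) and (ii) apply.

For (ii), let $b$ be a Busemann function of the common point $\xi$. Letting $z\to\xi$ in (17), we get

$$b(x_n)\le b(x_{n-1})-\log\cosh d(x_{n-1},x_n).$$

If $b(x_n)\to-\infty$, then $x_n\to\xi$. Otherwise the step lengths tend to $0$, and Lemma 5.5 gives $x_n\to\xi$.

For (iii), only boundedness needs proof. By Lemma 5.5, $c=\inf_X\mu>0$. Write $r=d(x,o)$, $s=d(x,R_ix)$ and $\ell=\log\cosh s$. By (17), we always have $d(R_ix,o)\le r+2a$. Ptolemy's inequality and (17) give

$$d(R_ix,o)\,d(x,z_i)\le r\,\big(d(x,z_i)-\ell\big)+as .$$

Since $s\le\ell+1$ and $|d(x,z_i)-r|\le a$, it follows that

$$d(R_ix,o)\le r-\frac\ell2+\frac a{r-a}\qquad(r>3a).\tag{18}$$

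In the cyclic case, every round contains a step of length at least $c/(2m)$; otherwise $\mu<c$ at its starting point. Choose $r_0>3a$ with $ma/(r_0-a)\le\frac12\log\cosh(c/(2m))$. If a round stays outside the ball of radius $r_0$ about $o$, then by (18) it does not increase the distance to $o$. Hence

$$d(Tx,o)\le\max\{d(x,o),\,r_0+2ma\},$$

and the orbits are bounded.

In the random case, let $\theta$ be the least probability of an index, and put $V=\exp d(\cdot,o)$. Choose $r_0>3a$ so large that

$$\rho=e^{a/(r_0-a)}\Big(1-\theta+\frac{\theta}{\sqrt{\cosh c}}\Big)<1 .$$

By (18), $\mathbb EV(x_n)\le\rho\,\mathbb EV(x_{n-1})+e^{r_0+2a}$. Thus $\sup_n\mathbb EV(x_n)<\infty$, and $\{x_n\}$ is bounded in probability. □

## 6. Rates of convergence on manifolds

In this section, $X$ is a CAT(−1) Hadamard manifold of finite or infinite dimension, such as a real hyperbolic space or the Hilbert ball. The distance is smooth off the diagonal, and two distinct points lie on a unique geodesic line. The *direction* of $[x,y]$ is its initial unit velocity.

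**Lemma 6.1.** *Let $R$ be a resolvent of $f$ and $Rp\ne p$. Suppose that $x_k,y_k\to p$, $x_k\ne y_k$ and $d(Rx_k,Ry_k)/d(x_k,y_k)\to1$. Then, along a subsequence, the directions of $[x_k,y_k]$ and $[Rx_k,Ry_k]$ converge to the velocities at $p$ and $Rp$ of one unit speed geodesic line through these two points.*

*Proof.* In the notation of Corollary 3.3, we have $L_k=o(D_k^2)$ and $s_k\to d(p,Rp)>0$. By (12), $s_k-t_k=o(D_k)$. Passing to a subsequence and interchanging $x_k$ and $y_k$ if necessary, Corollary 3.3 gives

$$f(Rx_k)-f(Ry_k)=(1+o(1))\psi(s_k)D_k .$$

By (2), the comparison angle at $Rx_k$ between $x_k$ and $Ry_k$ tends to $\pi$. Hence $d(x_k,Ry_k)=s_k+D_k+o(D_k)$, and so

$$\frac{d(x_k,Ry_k)-d(x_k,Rx_k)}{d(Rx_k,Ry_k)}\to1,\qquad\frac{d(y_k,Ry_k)-d(x_k,Ry_k)}{d(x_k,y_k)}\to-1 .$$

Let $e$ and $e'$ be the initial and final unit velocities of $[p,Rp]$. The partial gradients of $d$ at $(p,Rp)$ are $-e$ and $e'$. By their continuity and the mean value theorem, the directions of $[x_k,y_k]$ and $[Rx_k,Ry_k]$ converge to $e$ and $e'$. □

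**Theorem 6.2.** *In Theorem 5.1, suppose that $X$ is a Hadamard manifold. Then $\{T^n\}$ itself converges uniformly on bounded sets. If $p\in\mathcal F(T)$ and the points $p_i=R_i\cdots R_1p$, $i=1,\dots,m$, do not lie on one geodesic, then there is $q<1$ such that $d(T^nx,p)=O(q^n)$ for every $x\in X$.*

*Proof.* By Theorem 5.1 (ii), $T$ has a fixed point. Let $p=p_0$ be any fixed point, and suppose that

$$y_k\to p,\qquad y_k\ne p,\qquad\frac{d(Ty_k,p)}{d(y_k,p)}\to1.\tag{19}$$

Put $y_k^i=R_i\cdots R_1y_k$, and let $v_k^i$ be the direction of $[p_i,y_k^i]$ for $i=0,\dots,m$. If $p_i\ne p_{i-1}$, then Lemma 6.1 applies to the $i$th step. If $p_i=p_{i-1}$, then (4) gives $d(y_k^{i-1},y_k^i)=o(d(y_k,p))$, so $v_k^i-v_k^{i-1}\to0$.

At least one step is of the first kind. Hence, along a subsequence, each $v_k^i$ converges to some $v^i$, and all the $v^i$ are velocities of a single geodesic line passing through all the $p_i$. In particular, $v^m=v^0$.

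Suppose that $T$ acts on $\mathcal F(T^2)$ as a nontrivial reflection with center $p$. Then points $y_k\ne p$ of $\mathcal F(T^2)$ tending to $p$ satisfy (19) with $v^m=-v^0$, which is impossible. Thus $\mathcal F(T^2)=\mathcal F(T)$, and the first assertion follows.

If the $p_i$ do not lie on one geodesic, then no sequence satisfies (19). So there is $q\in\,]0,1[$ with $d(Ty,p)\le q\,d(y,p)$ for all $y$ near $p$. The convex set $\mathcal F(T)$ must then equal $\{p\}$. Every orbit converges to $p$, and the rate follows. □

**Theorem 6.3.** *In Theorem 5.3, suppose that $X$ is a Hadamard manifold and that $\nu$ is not concentrated on a geodesic line. Then there is $c>0$ such that, almost surely,*

$$\limsup_{n\to\infty}\frac1n\log\operatorname{diam}S_n(B)\le-c$$

*for every bounded set $B$. In the random case of Theorem 5.6* (iii), *the assumption on $\nu$ holds whenever no geodesic meets all of $Z_1,\dots,Z_m$.*

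*Proof.* Let $y_0$ have law $\nu$ and be independent of $\{R_n\}$, and put $y_n=S_ny_0$. Let $\mathcal S$ be as in the proof of Theorem 5.3. Every element of $\mathcal S$ maps $\operatorname{supp}\nu$ into itself.

We first show that $y_0,y_1,y_2$ fail to be collinear with positive probability. Otherwise, by continuity, $p,Ap,A'Ap$ are collinear for all $p\in\operatorname{supp}\nu$ and $A,A'\in\mathcal S$. By (b), there are such $p$ and $A$ with $Ap\ne p$. Let $\Gamma$ be the line through these two points. By induction, every nontrivial step of an orbit of $Ap$ under mappings in $\mathcal S$ runs along $\Gamma$. Theorem 5.3 (ii) then gives $\nu(\Gamma)=1$, a contradiction.

When $y_0,y_1,y_2$ are not collinear, $R_2R_1$ has Lipschitz constant less than $1$ on some neighborhood of $y_0$. Indeed, otherwise two applications of Lemma 6.1 would show that the lines through $y_0,y_1$ and through $y_1,y_2$ have the same tangent at $y_1$. Hence there are $\delta>0$ and $q\in\,]0,1[$ such that the events

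$$E_n=\{R_{n+2}R_{n+1}\text{ is $q$-Lipschitz on the open ball of radius $\delta$ about }y_n\}$$

have a common probability $\theta>0$.

Since $\nu$ is the unique stationary distribution, the process $\{(y_n,R_{n+1})\}$ is ergodic. By Birkhoff's theorem, $E_n$ occurs with frequency $\theta$ almost surely. Put $B'=B\cup\{y_0\}$. By Theorem 5.3 (i), $\operatorname{diam}S_n(B')<\delta$ for large $n$. For such $n$, the event $E_n$ implies

$$\operatorname{diam}S_{n+2}(B')\le q\operatorname{diam}S_n(B').$$

Among the times at which $E_n$ occurs up to a given index, at least half have the same parity. This gives the estimate with $c=-\frac\theta2\log q$.

Finally, consider the setting of Theorem 5.6 (iii), and suppose that $\operatorname{supp}\nu$ lies on a line $\Gamma$. Let $p\in\operatorname{supp}\nu$ and let $A$ be the resolvent of $f_i$. The sequence $\{A^np\}$ lies on $\Gamma$. By (17), it is bounded and its step lengths tend to $0$. A cluster point of it belongs to $\Gamma\cap Z_i$, so $\Gamma$ meets every $Z_i$. □
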